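\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\RequirePackage{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{defn}[thm]{\bf Definition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}
\def\Ran{\mathcal R}
\def\Ker{\mathcal N}
\def\D{{\rm dist}}
\def\eps{\epsilon}

\begin{document}

\title{Gap conditions of optimal order for the existence of perturbed Moore--Penrose metric generalized inverses and applications to operator equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T\ne0$ be a bounded linear operator with closed range between Banach spaces, and let $\gamma(T)$ be its reduced minimum modulus. For $\bar T=T+\delta T$, put $\eps=\|\delta T\|/\gamma(T)$ and let $d$ be the one--sided gap from the kernel of $T$ to that of $\bar T$. We first prove that $\gamma(\bar T)\ge\gamma(T)-\|\delta T\|/(1-d)$ whenever $d<1$. In reflexive strictly convex spaces, we prove that $\bar T$ has a Moore--Penrose metric generalized inverse if $\eps<1$ and $d<2(1-\eps)/(2-\eps)$. We then construct examples, on uniformly convex and uniformly smooth renormings of real $\ell_2$, which show that both results have the optimal order as $d\to0$ and as $d\to1$. The best numerical constants are not determined. In particular, however small $\eps>0$ is, the condition $d<1$ does not keep the range closed, and the inequality $\gamma(\bar T)\ge\gamma(T)-\|\delta T\|$ can fail even when $d\le\eps$. Finally, we apply the results to operator equations.
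\vspace{3mm}

\noindent{2020 {\it Mathematics Subject Classification\/}: Primary 47A55; Secondary 47A05, 46B20}

\noindent{{\it Key words}: Metric generalized inverse, reduced minimum modulus, gap, operator equations}
\end{abstract}

\section{Introduction}

In what follows, $X$ and $Y$ are real Banach spaces and $B(X,Y)$ is the space of bounded linear operators between them. We write $\Ker(T)$, $\Ran(T)$ and $\gamma(T)$ for the kernel, the range and the reduced minimum modulus of $T\in B(X,Y)$. The Moore--Penrose metric generalized inverse $T^M$ assigns to $b\in Y$ the best approximate solution of $Tx=b$ of least norm (see \cite{WW}, and \cite{MH} for recent work). When $X$ and $Y$ are reflexive and strictly convex, it exists as a bounded homogeneous operator on $Y$ exactly when $\gamma(T)>0$. Arbitrarily small perturbations may destroy this property, and the usual remedy is to require that the kernel does not move too far. For $T\neq0$ with closed range and $\bar T=T+\delta T$, the relevant quantities are
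\begin{equation}\label{ed}
\eps=\frac{\|\delta T\|}{\gamma(T)},\qquad d=\delta(\Ker(T),\Ker(\bar T)),
\end{equation}
where $\delta(\cdot,\cdot)$ is the one--sided gap.

Cao and Xue \cite[Theorem 3.8]{CX} proved that, in reflexive strictly convex spaces, $\bar T^M$ exists if $d<\frac12(1-\eps)$. They used the estimate
\begin{equation}\label{old}
\gamma(\bar T)\ge(1-2d)\gamma(T)-\|\delta T\|
\end{equation}
from \cite{Xue}. The weakened triangle inequality for the gap allows $(1-d)/(1+d)$ in place of $1-2d$ (cf. \cite[Section IV.2]{Kato}, \cite[Section 10]{Mu}), which leads to the condition $d<(1-\eps)/(1+\eps)$. A closely related inequality of Markus \cite{Ma} (see also \cite{KR}) says that
\begin{equation}\label{markus}
|\gamma(\bar T)-\gamma(T)|\le\frac{3\|\delta T\|}{1-2\hat d}
\end{equation}
if the symmetric gap $\hat d$ between the kernels is less than $\frac12$. These are the best estimates we know for general Banach spaces.

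Much more is true if $X$ is a Hilbert space or $\Ker(T)$ is finite dimensional. Then $d<1$ already implies Weyl's inequality
\begin{equation}\label{weyl}
\gamma(\bar T)\ge\gamma(T)-\|\delta T\|
\end{equation}
(see Remark \ref{classical}). This raises two questions. How far can the gap condition of \cite{CX} be relaxed, and is $d<1$ enough for small $\eps$? How much of \eqref{weyl} survives in Banach spaces?

We answer both questions up to absolute constants. Put $c=2^{-16}$. For $0<\eps<1$, let $\Delta(\eps)$ be the supremum of the bounds on $d$ that guarantee the existence of $\bar T^M$ in all reflexive strictly convex spaces when $\|\delta T\|\le\eps\gamma(T)$. We show that
\begin{equation}\label{main1}
\frac{2(1-\eps)}{2-\eps}\le\Delta(\eps)\le\min\Big\{\frac1{1+c\eps},\ \frac{1-\eps}{c\eps}\Big\}.
\end{equation}
Thus $\Delta(\eps)$ is comparable to $1-\eps$, and $1-\Delta(\eps)$ is comparable to $\eps$. For $0<d<1$, let $\Lambda(d)$ be the least constant such that $\gamma(\bar T)\ge\gamma(T)-\Lambda(d)\|\delta T\|$ in all Banach spaces whenever $\delta(\Ker(T),\Ker(\bar T))\le d$. We show that
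\begin{equation}\label{main2}
\max\Big\{1+cd,\ \frac{cd}{1-d}\Big\}\le\Lambda(d)\le\frac1{1-d}.
\end{equation}
So the numbers $3$ and $2$ in \eqref{markus} can both be replaced by $1$, and neither can be lowered further. We also show that, for $d\le\frac12$, inequality \eqref{weyl} is correct to first order in $\eps$ and can fail at second order.

The positive results, in Section 3, come from averaging successive approximations over many time scales. The same argument raises the constant $\frac12$ in the theorem of Krein, Krasnoselskii and Milman on density characters \cite{KKM} to $2-\sqrt2$. The examples are built in Section 4 from a self--map of the Hilbert ball without approximate fixed points. The closest earlier example we know is Ostrovskii's pair of subspaces with gap less than $1$ and different density characters (see \cite[Section 6]{Os}). Our spaces are isomorphic to $\ell_2$, and either one of $\eps$ and $d$ may be arbitrarily small. In the last section we apply the results to perturbed operator equations.

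\section{Preliminaries}

We collect here the notions and the known facts that will be used. A subspace $L\subset X$ is Chebyshev if every $x\in X$ has a unique nearest point $\pi_L(x)$ in $L$. Such a subspace is closed, and $\|\pi_L(x)\|\le2\|x\|$. In a reflexive strictly convex space every closed subspace is Chebyshev.

\begin{defn}[cf. \cite{WW,CX}]
Let $T\in B(X,Y)$ have Chebyshev kernel and range. Its Moore--Penrose metric generalized inverse is the bounded homogeneous operator $T^M:Y\to X$ satisfying
$$TT^MT=T,\quad T^MTT^M=T^M,\quad T^MT=I_X-\pi_{\Ker(T)},\quad TT^M=\pi_{\Ran(T)}.$$
\end{defn}

The reduced minimum modulus is $\gamma(T)=\inf\{\|Tx\|:\D(x,\Ker(T))=1\}$, with $\gamma(0)=\infty$.

\begin{lem}[\cite{Kato,WW}]\label{exist}
Let $T\in B(X,Y)$. Then $\gamma(T^*)=\gamma(T)$, and $\Ran(T)$ is closed if and only if $\gamma(T)>0$. If $X$ and $Y$ are reflexive and strictly convex, then $T^M$ exists if and only if $\Ran(T)$ is closed.
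\end{lem}

For closed subspaces $M,N\subset X$, set
$$\delta(M,N)=\sup\{\D(x,N):x\in M,\ \|x\|\le1\}$$
and $\hat\delta(M,N)=\max\{\delta(M,N),\delta(N,M)\}$. Since $Tx=-\delta Tx$ on $\Ker(\bar T)$, we have, in the notation \eqref{ed},
\begin{equation}\label{easy}
\delta(\Ker(\bar T),\Ker(T))\le\eps.
\end{equation}

\begin{lem}[{\cite{KKM,Kato}; see \cite[3.4 and 3.5]{Os}}]\label{gap}
Let $M,N$ be closed subspaces of $X$.
\begin{enumerate}
\item[$(1)$] $\delta(M,N)=\delta(N^\perp,M^\perp)$.
\item[$(2)$] If $N$ is finite dimensional and $\dim M>\dim N$, then $M$ contains a unit vector $u$ with $\D(u,N)=1$.
\end{enumerate}
\end{lem}

\begin{rem}\label{classical}
Suppose that $\eps<1$ and $d<1$. Standard arguments give \eqref{weyl} in each of the following cases:
\begin{enumerate}
\item[(a)] $\dim\Ker(T)<\infty$;
\item[(b)] $X$ is a Hilbert space;
\item[(c)] $d<\frac12$, and $T^M$ exists and is additive on $\Ran(T)$. This additivity follows from the quasi--additivity assumed in \cite[Section 4]{CX}.
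\end{enumerate}
Indeed, put $N=\Ker(T)$ and $M=\Ker(\bar T)$, and let $x\notin M$. It suffices to find a unit vector $u\in\mathbb Rx+M$ with $\D(u,N)=1$, because then
$$\frac{\|\bar Tx\|}{\D(x,M)}\ge\|\bar Tu\|\ge\gamma(T)-\|\delta T\|.$$
In case (a), Lemma \ref{gap}(2) first gives $\dim M\ge\dim N$ and then gives $u$. In cases (b) and (c), $\pi_N$ is linear and $d\|\pi_N\|<1$, so successive approximation yields $\pi_N(M)=N$. We choose $m\in M$ with $\pi_Nm=\pi_Nx$ and normalize $x-m$.
\end{rem}

The last lemma of this section is a standard fact of renorming theory.

\begin{lem}\label{renorm}
Let $\|\cdot\|$ be equivalent to a Hilbert space norm $|\cdot|$. Then there are uniformly convex and uniformly smooth norms whose ratio to $\|\cdot\|$ is uniformly as close to $1$ as we wish.
\end{lem}

\begin{proof}
Fenchel conjugation exchanges strong convexity with Lipschitz continuity of the gradient. Hence, for $\eta>0$, the function $\big(\frac12\|\cdot\|^2+\frac\eta2|\cdot|^2\big)^*+\frac\eta2|\cdot|^2$ has both properties, and so does its conjugate. That conjugate is half the square of a norm, which is as required for small $\eta$.
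\end{proof}

\section{The reduced minimum modulus and the existence of the metric generalized inverse of the perturbed operator}

The main theorem of this section rests on three lemmas. In the first, $*$ denotes convolution on the integers.

\begin{lem}\label{prob}
For every $\sigma>\frac12$ there is a finitely supported probability vector $p=(p_k)_{k\ge1}$ with $\|p*p-p\|_1\le\sigma$.
\end{lem}

\begin{proof}
Let $m$ be even, let $q_j$ be the uniform distribution on $\{1,\dots,m^j\}$, and put $p=\frac1m\sum_{j=1}^mq_j$. Translation by $k$ changes $q_j$ by at most $2k/m^j$ in $\ell_1$. So $\|q_i*q_j-q_j\|_1\le2/m$ for $i<j$, while this norm is at most $2$ for $i=j$. There are $2j-1$ ordered pairs of indices with maximum $j$. Therefore
$$\|p*p-p\|_1\le\frac4m+\sum_{j=1}^m\Big|\frac{2j-1}{m^2}-\frac1m\Big|=\frac4m+\frac12,$$
and it remains to take $m$ large.
\end{proof}

\begin{lem}\label{key}
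Let $M,N$ be closed subspaces of $X$ with $\delta(N,M)\le d<1$. Let $x\in X$ and $\beta,\eps\ge0$ satisfy
\begin{equation}\label{hyp}
\D(u,N)\le\beta+\eps\|u\|\qquad\text{for all }u\in x+M.
\end{equation}
Then
\begin{equation}\label{concl}
\big[2(1-d)-(2-d)\eps\big]\,\D(x,M)\le(2-2d+d^2)\,\beta.
\end{equation}
\end{lem}

\begin{proof}
Both sides of \eqref{concl} are continuous in $d$ and $\beta$. So we may assume that $\delta(N,M)<d$ and that \eqref{hyp} is strict. We may also assume that the bracket in \eqref{concl} is positive. Then, for $\sigma>\frac12$ close to $\frac12$, the number $\lambda=\sigma d/(1-d)$ satisfies $\eps(1+\lambda)<1$. Take $p$ from Lemma \ref{prob}. For a sequence $v=(v_n)_{n\in\mathbb Z}$ in $X$, write $(Pv)_n=\sum_{k\ge1}p_kv_{n-k}$.

We construct $u_n\in x+M$, $h_n\in N$, $g_n=u_n-h_n$ and $w_n\in X$ recursively. For $n\le0$, put $u_n=g_n=x$ and $h_n=w_n=0$. Let $n\ge1$. Since $(Ph)_n\in N$, we can choose
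$$w_n\in(Ph)_n+M\quad\text{with}\quad\|w_n\|\le d\|(Ph)_n\|.$$
Put
$$u_n=(Pg)_n+w_n=(Pu)_n+\big(w_n-(Ph)_n\big)\in x+M.$$
By \eqref{hyp}, there is $h_n\in N$ such that $g_n=u_n-h_n$ satisfies $\|g_n\|\le\beta+\eps\|u_n\|$. At every index in $\mathbb Z$ we now have
\begin{equation}\label{ident}
h=Pg-g+w,\qquad\text{and hence}\qquad Ph=(P^2-P)g+Pw.
\end{equation}

Let $L$ be the largest point of the support of $p*p$. Let $G_n$ and $W_n$ be the maxima of $\|g_k\|$ and $\|w_k\|$ over $n-L\le k<n$. By \eqref{ident}, for $n\ge1$,
\begin{equation}\label{rec}
\|w_n\|\le d(\sigma G_n+W_n),\qquad\|g_n\|\le\beta+\eps(G_n+\|w_n\|).
\end{equation}
Choose $C\ge\|x\|$ with $\beta+\eps(1+\lambda)C\le C$. As $d(\sigma+\lambda)=\lambda$, induction gives $\|w_n\|\le\lambda C$ and $\|g_n\|\le C$ for all $n$. Thus $G=\limsup\|g_n\|$ and $W=\limsup\|w_n\|$ are finite, and \eqref{rec} yields
$$W\le\lambda G,\qquad\big(1-\eps(1+\lambda)\big)G\le\beta.$$

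Finally, let $\tilde g_n,\tilde h_n,\tilde w_n$ be the arithmetic means over the indices $1,\dots,n$. Since $g$ is bounded and $p$ has finite support, the means of $Pg-g$ tend to $0$. So $\tilde h_n-\tilde w_n\to0$ by \eqref{ident}. From $\tilde g_n+\tilde h_n\in x+M$ and $\tilde h_n\in N$ we get
$$\D(x,M)\le\limsup_{n\to\infty}\big(\|\tilde g_n\|+d\|\tilde h_n\|\big)\le G+dW\le\frac{(1+d\lambda)\beta}{1-\eps(1+\lambda)}.$$
Letting $\sigma\to\frac12$ gives \eqref{concl}.
\end{proof}

\begin{lem}\label{asym}
Any two closed subspaces $M,N$ of $X$ satisfy
$$\delta(N,M)\big(1-\delta(N,M)\big)\le\delta(M,N).$$
\end{lem}

\begin{proof}
Put $d=\delta(N,M)$ and $e=\delta(M,N)$. We may assume that $0<d<1$. If $x\in N$ is a unit vector and $u\in x+M$, then $\D(u,N)=\D(u-x,N)\le e+e\|u\|$. Apply Lemma \ref{key} with $\beta=\eps=e$, and let $\D(x,M)$ tend to $d$. We obtain
$$[2(1-d)-(2-d)e]\,d\le(2-2d+d^2)e,$$
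which simplifies to $d(1-d)\le e$.
\end{proof}

We can now estimate $\gamma(\bar T)$ with no geometric assumption on the spaces.

\begin{thm}\label{positive}
Let $X,Y$ be Banach spaces and let $T,\delta T\in B(X,Y)$, where $T\ne0$ has closed range. Put $\bar T=T+\delta T$ and define $\eps,d$ by \eqref{ed}. If $d<1$, then
\begin{equation}\label{est}
\gamma(\bar T)\ge\frac{2(1-d)-(2-d)\eps}{2-2d+d^2}\,\gamma(T)\ge\gamma(T)-\frac{\|\delta T\|}{1-d}.
\end{equation}
In particular, $\Ran(\bar T)$ is closed if
\begin{equation}\label{cond}
\eps<1\quad\text{and}\quad d<\frac{2(1-\eps)}{2-\eps}.
\end{equation}
If \eqref{cond} holds and $X,Y$ are reflexive and strictly convex, then $\bar T^M$ exists.
\end{thm}

\begin{proof}
Put $N=\Ker(T)$ and $M=\Ker(\bar T)$. For $x\in X$ and $u\in x+M$, we have
$$\gamma(T)\,\D(u,N)\le\|Tu\|\le\|\bar Tx\|+\|\delta T\|\,\|u\|.$$
So \eqref{hyp} holds with $\beta=\|\bar Tx\|/\gamma(T)$, and Lemma \ref{key} gives the first inequality in \eqref{est}. By Lemma \ref{asym} and \eqref{easy}, $d\le\eps/(1-d)$. Hence
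\begin{align*}
1-\frac{2(1-d)-(2-d)\eps}{2-2d+d^2}&=\frac{d^2+(2-d)\eps}{2-2d+d^2}\\
&\le\frac{\eps}{1-d}\cdot\frac{d+(2-d)(1-d)}{2-2d+d^2}=\frac{\eps}{1-d},
\end{align*}
which is the second inequality. Under \eqref{cond}, the middle term of \eqref{est} is positive, and Lemma \ref{exist} applies.
\end{proof}

\begin{rem}
The bound on $d$ in \eqref{cond} is $4/(2-\eps)$ times the bound in \cite[Theorem 3.8]{CX}. For instance, when $\eps=\frac12$, that theorem allows $d<\frac14$, the condition $d<(1-\eps)/(1+\eps)$ allows $d<\frac13$, and \eqref{cond} allows $d<\frac23$. Since $\gamma(T)^{-1}\le\|T^M\|$, one may replace $\eps$ by $\|T^M\|\|\delta T\|$ in \eqref{cond}. This improves \cite[Corollary 3.9]{CX} in the same way.
\end{rem}

Our first consequence strengthens Markus's inequality \eqref{markus}.

\begin{cor}\label{newmarkus}
Let $S,T\in B(X,Y)$ be nonzero operators with closed ranges, and let $\hat d$ be either $\hat\delta(\Ker(S),\Ker(T))$ or $\hat\delta(\Ran(S),\Ran(T))$. If $\hat d<1$, then
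$$|\gamma(S)-\gamma(T)|\le\frac{\|S-T\|}{1-\hat d}.$$
\end{cor}

\begin{proof}
For the kernels, apply Theorem \ref{positive} in both directions. For the ranges, pass to the adjoints and use Lemmas \ref{exist} and \ref{gap}(1).
\end{proof}

By \cite{KKM}, two closed subspaces with gap less than $\frac12$ have the same density character. Lemma \ref{key} improves this constant.

\begin{cor}
Let $K,N$ be closed subspaces of a Banach space, and put $e=\delta(K,N)$ and $d=\delta(N,K)$. If $ed<2(1-e)(1-d)$, then $K$ and $N$ have the same density character. This holds, in particular, if $\hat\delta(K,N)<2-\sqrt2$.
\end{cor}

\begin{proof}
The hypothesis forces $e,d<1$. By Lemma \ref{gap}(2), we may assume that both spaces are infinite dimensional. Suppose, by symmetry, that $N$ has smaller density character than $K$. Take a dense subset of $N$ of least cardinality. For each of its points $y$, choose a sequence in $K$ whose distances to $y$ tend to $\D(y,K)$. The closed span $M$ of these sequences is a proper subspace of $K$, and $\delta(N,M)=d$. For $x\in K\setminus M$, condition \eqref{hyp} holds with $\beta=0$ and $\eps=e$. The bracket in \eqref{concl} equals $2(1-e)(1-d)-ed>0$. So $x\in M$, a contradiction.
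\end{proof}

\section{Optimality of the order of the estimates}

In this section $\eps$ and $d$ are prescribed numbers, which serve as upper bounds for the quantities in \eqref{ed}, and $c=2^{-16}$. Let $H=\ell_2$, with orthonormal basis $e_0,e_1,\dots$ and closed unit ball $U$.

Lipschitz self--maps of $U$ without approximate fixed points are known from \cite{BS,LS}. We need such a map to be compatible with a concave function of two variables, so we give an explicit construction. Adding a convex control function to obtain convexity, as we do below, is a device from the theory of delta--convex mappings \cite{VZ}.

\begin{lem}\label{psi}
Let $\theta=2^{-12}$. There are a continuous concave function $\Psi:U\times U\to[\frac14,1]$ and a map $f:U\to U$ such that
\begin{equation}\label{gain}
\Psi(y,f(y))\ge\Psi(x,y)-\|x-y\|+\theta\qquad\text{for all }x,y\in U.
\end{equation}
\end{lem}

\begin{proof}
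For $x=\sum x_ie_i$, define
$$Q(x)=\sum_{i,j\ge0}x_ix_j\,e_{2^i3^j},\qquad A(x)=e_0+8Q(x),\qquad f(x)=\frac{A(x)}{\|A(x)\|}.$$
Here $Q(x)$ is the image of $x\otimes x$ under a linear isometry into $e_0^\perp$. So $\|Q(x)\|=\|x\|^2$, $\|A(x)\|^2=1+64\|x\|^4$, and $Q$ is $2$--Lipschitz on $U$.

We claim that $\|y-f(y)\|\ge\frac18$ on $U$. Suppose this fails at $y$. Then $\|y\|>\frac78$, and so $\|A(y)\|>6$. Let $E_n$ be the orthogonal projection onto the span of $e_0,\dots,e_n$, with $E_{-1}=0$. Since $2^i3^j>\max\{i,j\}$, we have $\|E_nQ(y)\|\le\|E_{n-1}y\|^2$. Thus $\|E_{n-1}y\|\le\frac12$ implies $\|E_nA(y)\|\le\sqrt5$, and hence
$$\|E_ny\|\le\frac18+\frac{\sqrt5}6<\frac12.$$
By induction this holds for every $n$, so $\|y\|\le\frac12$. This contradiction proves the claim.

Now put
$$F(x,y)=\|y-A(x)\|+8\|x\|^2=\sup_{v\in U}\Big\{\langle v,y-e_0\rangle+8\big(\|x\|^2-\langle v,Q(x)\rangle\big)\Big\}.$$
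For each $v\in U$, the quadratic form $\|x\|^2-\langle v,Q(x)\rangle$ is nonnegative, hence convex. So $F$ is jointly convex. On $U\times U$ it takes values in $[0,18]$ and is $32$--Lipschitz in $x$.

Let $y\in U$ and $\alpha=\|A(y)\|\ge1$. Expanding the squares and using the claim, we find
$$\|y-A(y)\|^2-(\alpha-1)^2=\alpha\|y-f(y)\|^2+(\alpha-1)(1-\|y\|^2)\ge\frac{\alpha}{64}.$$
Since $\|y-A(y)\|+(\alpha-1)\le2\alpha$, it follows that
$$F(y,y)-F(y,f(y))=\|y-A(y)\|-(\alpha-1)\ge\frac1{128}.$$
Together with $F(y,y)\le F(x,y)+32\|x-y\|$, this gives \eqref{gain} for $\Psi=1-F/32$.
\end{proof}

Next we make the region under the graph of $\Psi$ a face of a unit ball.

\begin{lem}\label{space}
Let $0<d\le\eps<1$ and put $\beta_0=1-\eps-2c\eps d$, which may be negative. There are a Banach space $Z$ isomorphic to $\ell_2$, closed subspaces $M,N$ of infinite codimension and a vector $z_0\in Z$ such that $\D(z_0,M)=1$, $\delta(N,M)\le d$ and
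\begin{equation}\label{coset}
\D(u,N)\le\beta_0+\eps\|u\|\qquad\text{for all }u\in z_0+M.
\end{equation}
\end{lem}

\begin{proof}
Write the elements of $V=H\times H\times\mathbb R$ as $\xi=(x,y,s)$, and let
$$\Gamma=\{(x,y,s):x,y\in U,\ 0\le s\le\Psi(x,y)\}.$$
This set is convex and weakly compact, contains $0$, and has nonempty interior. So the convex hull of $\{\pm(1,\xi):\xi\in\Gamma\}$ is weakly compact, and it is the closed unit ball of an equivalent norm $|\cdot|$ on $\mathbb R\times V$. This norm has the following properties:
\begin{enumerate}
\item[(a)] $|(t,\xi)|\ge\max\{|t|,\|y\|,|s|\}$, and $|(t,0)|=|t|$.
\item[(b)] $|(t,\tau\xi)|=t$ if $\xi\in\Gamma$ and $0\le\tau\le t$, because $(t,\tau\xi)=\tau(1,\xi)+(t-\tau)(1,0)$.
\item[(c)] If $|(1,\xi)|=1+2\mu$, then $\mu\ge0$ and $\xi=(1+\mu)\xi_1-\mu\xi_2$ for some $\xi_1,\xi_2\in\Gamma$.
\end{enumerate}
Let $Z=\mathbb R\times V\times H$ with $\|(t,\xi,v)\|=|(t,\xi)|+\|v\|$. Put $a=d/4$ and define linear maps from $V$ to $Z$ by
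$$m(\xi)=\big(0,\ \xi,\ a(y-x)\big),\qquad n(\xi)=\big(-a\eps s,\ \xi,\ -ax\big).$$
Their ranges $M=m(V)$ and $N=n(V)$ are graphs of bounded operators from $V$ to $\mathbb R\times H$, so they are closed and of infinite codimension. Let $z_0=(1,0,0)$. By (a), $\D(z_0,M)=1$ and
\begin{equation}\label{mn}
\|m(\xi)-n(\xi)\|=a\eps|s|+a\|y\|\le2a\|n(\xi)\|.
\end{equation}
Hence $\delta(N,M)\le d$. It remains to prove \eqref{coset} for $u=z_0+m(\xi)$.

First let $\xi\in\Gamma$, and put $l=\|y-x\|$, so that $\|u\|=1+al$. Set
$$s'=\max\{0,\ s-l+\theta\},\qquad\xi'=(y,f(y),s'),\qquad\tau=1-a\eps\theta.$$
By \eqref{gain}, $\xi'\in\Gamma$. Also $-\theta\le s-s'\le l-\theta$. We compute
$$u-n(\xi)+n(\tau\xi')=\big(t,\ \tau\xi',\ a(1-\tau)y\big),\qquad t=1+a\eps(s-s')+a\eps(1-\tau)s'.$$
Here $\tau\le t\le1+a\eps(l-\theta)+a(1-\tau)$. Using (b) and $a\le\frac14$, we obtain
\begin{align*}
\D(u,N)&\le t+a(1-\tau)\le1+a\eps(l-\theta)+2a^2\eps\theta\\
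&\le1+a\eps l-\tfrac12a\eps\theta=\beta_0+\eps\|u\|,
\end{align*}
since $\frac12a\theta=2cd$.

Now let $\xi\in V$ be arbitrary. Take $\mu,\xi_1,\xi_2$ from (c) and put $u_1=z_0+m(\xi_1)$, so that $u=u_1+\mu\,m(\xi_1-\xi_2)$. The equality in \eqref{mn} gives
$$\D(u,N)\le\D(u_1,N)+3a\mu.$$
The last coordinate of $m(\xi_1-\xi_2)$ has norm at most $4a$, so
$$\|u\|\ge\|u_1\|+2\mu-4a\mu\ge\|u_1\|+\mu.$$
As $3a\le\eps$, inequality \eqref{coset} for $u_1$ implies \eqref{coset} for $u$.
\end{proof}

The next lemma realizes $N$ and $M$ as kernels by a quotient construction.

\begin{lem}\label{ops}
Let $M,N$ be closed subspaces of a Banach space $Z$, let $\D(z_0,M)=1$, and let $\beta,\eps>0$. Suppose that $\D(u,N)\le\beta+\eps\|u\|$ on $z_0+M$. Then there are a Banach space $Y$, isometric to a quotient of $Z\oplus_1Z\oplus_1\mathbb R$, and $T,\bar T\in B(Z,Y)$ such that
$$\|Tz\|=\D(z,N)\ \ (z\in Z),\quad\|\bar T-T\|\le\eps,\quad\Ker(\bar T)=M,\quad0<\gamma(\bar T)\le\beta.$$
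\end{lem}

\begin{proof}
Let $Y=Z/N\times Z/M$, $Tz=(z+N,0)$ and $\bar Tz=(0,z+M)$. For $y\in Y$, set
$$\|y\|=\inf\big\{\|z\|+\eps\|z'\|+\beta|t|:\ y=Tz+(\bar T-T)z'+t\bar Tz_0\big\}.$$
After rescaling $z'$ and $t$, this is the quotient norm induced by a bounded surjection from $Z\oplus_1Z\oplus_1\mathbb R$. By the open mapping theorem it is equivalent to the product norm, so $\Ran(\bar T)$ is closed. By definition, $\Ker(\bar T)=M$, $\|\bar T-T\|\le\eps$ and $\|\bar Tz_0\|\le\beta$. Hence $0<\gamma(\bar T)\le\beta$. Also $\|Tv\|\le\D(v,N)$ for $v\in Z$.

For the reverse inequality, let $Tv=Tz+(\bar T-T)z'+t\bar Tz_0$. Then $z'\in-tz_0+M$ and $v-z+z'\in N$. The hypothesis gives $\D(z',N)\le\beta|t|+\eps\|z'\|$, by homogeneity if $t\ne0$ and by continuity if $t=0$. Therefore $\D(v,N)\le\|z\|+\eps\|z'\|+\beta|t|$, as required.
\end{proof}

\begin{thm}\label{negative}
Let $\eps,d\in(0,1)$ and $c=2^{-16}$. In each of the two cases below, there are uniformly convex and uniformly smooth Banach spaces $X,Y$ isomorphic to $\ell_2$, and operators $T$ and $\bar T=T+\delta T$ in $B(X,Y)$ with
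$$\gamma(T)=1,\qquad\|\delta T\|\le\eps,\qquad\delta(\Ker(T),\Ker(\bar T))\le d,$$
which have the stated property.
\begin{enumerate}
\item[$(1)$] If $d\le\eps$ and $(1+cd)\eps<1$, then $0<\gamma(\bar T)<1-(1+cd)\eps$.
\item[$(2)$] If $1-\max\{\eps,d\}\le c\eps d$, then $\Ran(\bar T)$ is not closed. Thus $T^M$ exists but $\bar T^M$ does not.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to find examples on spaces isomorphic to $\ell_2$ with $\gamma(T)=1$, $\|\delta T\|\le\eps'$ and $\delta(\Ker(T),\Ker(\bar T))\le d'$, where $\eps'=r\eps$ and $d'=rd$ for some $r\in(0,1)$. Indeed, we can then renorm both spaces by Lemma \ref{renorm}. This changes the operator norms, the reduced minimum moduli and the gaps by factors arbitrarily close to $1$, and it does not affect closedness of ranges. We finish by dividing both operators by the new value of $\gamma(T)$.

(1) Choose $r$ so close to $1$ that $1-\eps'-2c\eps'd'<1-(1+cd)\eps$, and choose $\beta>0$ strictly between these two numbers. Apply Lemma \ref{space} with $\eps',d'$, and then Lemma \ref{ops} with $\beta,\eps'$. This gives the example, with $X=Z$. The space $Y$ is an infinite dimensional quotient of a space isomorphic to $\ell_2$, so it is isomorphic to $\ell_2$.

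(2) Choose $r$ so that $1-\max\{\eps',d'\}\le2c\eps'd'$. We first find a space $Z$ isomorphic to $\ell_2$, closed subspaces $M,N$ and a vector $z_0$ with
\begin{equation}\label{triple}
\D(z_0,M)=1,\quad\delta(N,M)\le d',\quad\D(u,N)\le\eps'\|u\|\ \text{ on }z_0+M.
\end{equation}
If $d\le\eps$, these are given by Lemma \ref{space}, since $\beta_0\le0$.

If $\eps<d$, apply that lemma with $\eps'$ and $d'$ interchanged, and call the resulting objects $Z_1,M_1,N_1,z_1$. Put $K_1=\mathbb Rz_1+M_1$. Then $\delta(N_1,M_1)\le\eps'$, and $\delta(K_1,N_1)\le d'$ by homogeneity and continuity. Let $Z=Z_1^*$, $N=N_1^\perp$ and $M=K_1^\perp$. Since $M$ is a proper subspace of $M_1^\perp$, we can choose $z_0\in M_1^\perp$ with $\D(z_0,M)=1$. Lemma \ref{gap}(1) gives $\delta(N,M)\le d'$ and $\delta(M_1^\perp,N)\le\eps'$. So \eqref{triple} holds again.

In both cases $N\ne Z$, because $\delta(Z,M)=1$. For each $k\ge1$, Lemma \ref{ops} with $\beta=1/k$ gives $Y_k$, $T_k$ and $\bar T_k$. Put
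$$X=\ell_2(Z),\qquad Y=\Big(\bigoplus_kY_k\Big)_{\ell_2},\qquad T=\bigoplus_kT_k,\qquad\bar T=\bigoplus_k\bar T_k.$$
The space $Y$ is a quotient of $\ell_2(Z\oplus_1Z\oplus_1\mathbb R)$, so both $X$ and $Y$ are isomorphic to $\ell_2$. The kernels of $T$ and $\bar T$ are $\ell_2(N)$ and $\ell_2(M)$. For any closed subspace $L\subset Z$,
$$\D\big((x_k),\ell_2(L)\big)^2=\sum_k\D(x_k,L)^2.$$
Hence $\gamma(T)=1$ and $\delta(\Ker(T),\Ker(\bar T))\le d'$. Moreover, $\|\bar T-T\|\le\eps'$ and $\gamma(\bar T)\le1/k$ for all $k$. By Lemma \ref{exist}, $\Ran(\bar T)$ is not closed.
\end{proof}

Combining the two theorems, we obtain the bounds announced in the introduction.

\begin{cor}
Inequalities \eqref{main1} and \eqref{main2} hold for all $\eps,d\in(0,1)$.
\end{cor}

\begin{proof}
Theorem \ref{positive} gives the lower bound for $\Delta$ and the upper bound for $\Lambda$. If $1-\max\{\eps,d\}\le c\eps d$, then Theorem \ref{negative}(2) gives $\Delta(\eps)\le d$ and $\Lambda(d)\ge1/\eps$. For fixed $\eps$, this condition holds for $d=1/(1+c\eps)$, and for $d=(1-\eps)/(c\eps)$ if that number is less than $1$. If it is not, the corresponding bound follows from the first one. For fixed $d$, we make the symmetric choices of $\eps$.
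\end{proof}

\begin{cor}
Let $0<\eps\le\frac12$. Let $T\ne0$ have closed range, and suppose that $\|\delta T\|\le\eps\gamma(T)$ and $\delta(\Ker(T),\Ker(\bar T))\le\frac12$. Then
$$\gamma(\bar T)\ge(1-\eps-4\eps^2)\gamma(T).$$
On the other hand, there are such operators between uniformly convex and uniformly smooth spaces, with $\delta(\Ker(T),\Ker(\bar T))\le\eps$, for which
$$0<\gamma(\bar T)<(1-\eps-c\eps^2)\gamma(T).$$
\end{cor}

\begin{proof}
By Lemma \ref{asym} and \eqref{easy}, the gap $d=\delta(\Ker(T),\Ker(\bar T))$ is at most $2\eps$. So $1/(1-d)\le1+2d\le1+4\eps$, and \eqref{est} gives the first assertion. The second is Theorem \ref{negative}(1) with $d=\eps$.
\end{proof}

\begin{rem}
The last corollary shows that additivity cannot be dropped from Remark \ref{classical}(c). In Corollary \ref{newmarkus}, the coefficient of $\|S-T\|$ cannot be lowered, as scalar operators show. Nor can $1-\hat d$ be replaced by $1-t\hat d$ with $t<1$. Indeed, by \eqref{easy} and Theorem \ref{negative}(2), there are pairs with $\hat d<1$ in which $\gamma$ drops from $1$ to $0$ under an arbitrarily small perturbation. The summands $T_k,\bar T_k$ in that proof give pairs with closed ranges in which it drops from $1$ to at most $1/k$.

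We have not optimized $c$, and we do not claim that \eqref{cond} is the exact boundary. The exact values of $\Delta(\eps)$ and $\Lambda(d)$ remain open.
\end{rem}

\section{Stability of operator equations in Banach spaces}

Let $T\ne0$ have closed range and let $0\ne b\in\Ran(T)$. We compare the equations
$$Tx=b\qquad\text{and}\qquad\bar Tz=\bar b,$$
where $\bar T=T+\delta T$ and $\bar b=b+\delta b$. Denote their solution sets by $S(T,b)$ and $S(\bar T,\bar b)$. Put
$$\kappa=\frac{\|T\|}{\gamma(T)},\qquad\eps_T=\frac{\|\delta T\|}{\|T\|},\qquad\eps_b=\frac{\|\delta b\|}{\|b\|}.$$
Note that $\kappa\le\|T\|\|T^M\|$ when $T^M$ exists. Theorems 4.1 and 4.2 of \cite{CX} start from a solution of the perturbed equation and find a nearby solution of the original one. The opposite direction depends on $\gamma(\bar T)$, and our results apply to it without quasi--additivity.

\begin{thm}\label{eqn}
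Suppose that $\delta(\Ker(T),\Ker(\bar T))\le d$, $\kappa\eps_T+d<1$ and $\bar b\in\Ran(\bar T)$. Then every $x\in S(T,b)$ satisfies
$$\frac{\D(x,S(\bar T,\bar b))}{\|x\|}\le\frac{\kappa(\eps_b+\eps_T)}{1-(1-d)^{-1}\kappa\eps_T}.$$
\end{thm}

\begin{proof}
The set $S(\bar T,\bar b)$ is a coset of $\Ker(\bar T)$, and $\|b\|\le\|T\|\|x\|$. Hence
$$\gamma(\bar T)\,\D(x,S(\bar T,\bar b))\le\|\bar Tx-\bar b\|=\|\delta Tx-\delta b\|\le\|T\|\|x\|(\eps_T+\eps_b).$$
Now apply \eqref{est}.
\end{proof}

In Hilbert spaces, \eqref{weyl} allows the familiar denominator $1-\kappa\eps_T$. In Banach spaces this fails, even for arbitrarily small perturbations.

\begin{thm}
Let $0<d\le\eps\le\frac12$. There are spaces isomorphic to $\ell_2$, operators $T,\bar T$ with $\kappa\eps_T=\eps$ and $\delta(\Ker(T),\Ker(\bar T))\le d$, a nonzero $b\in\Ran(T)\cap\Ran(\bar T)$ and $x\in S(T,b)$ such that
$$\frac{\D(x,S(\bar T,b))}{\|x\|}>\frac{\kappa\eps_T}{1-(1+cd)\kappa\eps_T}.$$
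\end{thm}

\begin{proof}
Take $T_0,\bar T_0\in B(X_0,Y_0)$ from Theorem \ref{negative}(1). Choose $x_0\in X_0$ with
$$\|\bar T_0x_0\|=1,\qquad\D(x_0,\Ker(\bar T_0))>\frac1{1-(1+cd)\eps}.$$
Define $T,\bar T:X_0\oplus_1\mathbb R\to Y_0\oplus_1\mathbb R$ by
$$T(v,t)=(T_0v,\ t),\qquad\bar T(v,t)=(\bar T_0v-t\eps\bar T_0x_0,\ t).$$
Then $\gamma(T)=1$ and $\|\bar T-T\|=\eps$, and the kernels are $\Ker(T_0)\times\{0\}$ and $\Ker(\bar T_0)\times\{0\}$. Let $b=(0,1)$ and $x=(0,1)$. Since $S(\bar T,b)=(\eps x_0+\Ker(\bar T_0))\times\{1\}$, the distance from $x$ to this set is $\eps\,\D(x_0,\Ker(\bar T_0))$. The assertion follows.
\end{proof}

\begin{rem}
Consider finally the best approximation problem $\|\bar Tz-\bar b\|=\inf_{y\in X}\|\bar Ty-\bar b\|$, with $X,Y$ reflexive and strictly convex. Under \eqref{cond}, it has the solution $\bar T^M\bar b$ for every $\bar b\in Y$. In the examples of Theorem \ref{negative}(2), it has no solution when $\bar b\in\overline{\Ran(\bar T)}\setminus\Ran(\bar T)$. So \eqref{main1} also bounds, from both sides, the gap up to which this problem stays solvable for all right--hand sides.
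\end{rem}

\end{document}
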